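\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Distributed Data Summarization\\ by Random Batching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curator in a data marketplace must choose $p$ points, held by $K$ competing owners, that match a validation set in Maximum Mean Discrepancy. Sarpatwar et al.\ (NeurIPS 2019) state that this can be done while (a) keeping the messages to each owner differentially private, (b) achieving a $(1-1/e)$ approximation up to a small additive error, and (c) accessing $O(pK^{1/3})$ points. We give a short proof of these three guarantees, under the kernel hypothesis of their analysis, using a simpler protocol. The data are split into random batches and each batch is used in one round. Privacy then reduces to a single round, and accuracy follows by expanding a square. The curator accesses $O(p)$ points, independently of $K$. We also obtain a purely additive guarantee on arbitrary data. Some change of protocol is unavoidable: we show that the original one does not meet its stated privacy guarantee.
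\end{abstract}

\section{Introduction}

A buyer in a data marketplace often has a small sample from the population it cares about, while the sellers have large samples from other populations. The useful training points are scattered among the sellers, and the marketplace has to find them. Consider an insurer entering a new region. It has a few local records and would like to buy similar ones from established insurers. These firms accept a broker, but they want their records protected from one another, and they want the broker to see little beyond what is bought.

Sarpatwar, Shanmugam, Ganapavarapu, Jagmohan and Vaculin \cite{source} formalized this as the \emph{parsimonious curator model}. Their main result (Theorem~2 there) asserts privacy, approximation and parsimony for a greedy protocol. The argument combines a submodularity criterion, the Nemhauser--Wolsey--Fisher theorem with errors, randomized quantization, the MWEM mechanism, a large seed set, a rank-based auction and advanced composition.

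\medskip\noindent\textbf{Our Contributions:}
We prove the three guarantees with none of these tools (Theorem~\ref{thm:main}). The only outside facts we need are the Gaussian mechanism, basic composition, and the standard bound on a maximum of sub-Gaussian variables. The proof also removes the factor $K^{1/3}$, and it bounds the additive error without any assumption on the kernel matrix.

The statement in \cite{source} is false if read literally, and we amend it in two ways. Appendix~\ref{app:counter} has the counterexamples.
\begin{enumerate}
\item[(a)] The guarantees are proved for our protocol. Algorithm~3 of \cite{source} is not $(\epsilon,\delta)$-differentially private when $\delta$ is small.
\item[(b)] The $(1-1/e)$ bound needs a hypothesis, since no protocol can provide all three guarantees on all inputs. We prove it under the diagonal dominance condition on which the argument of \cite{source} relies, for every $p\ge2$. We also prove it without that condition when the optimum is non-negative and $p$ is at least logarithmic in the number of points.
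\end{enumerate}

\noindent\textbf{Prior Work:}
\textit{Private Summarization:} The closest work is \cite{source}, and we know of no other proof of its main theorem. From it we take the model, the use of random Fourier features \cite{rr}, the alternation of broadcasts and bids, and the idea of hiding the winners by requesting extra points. Noisy means of random features are also released in \cite{balog,harder}.

\textit{Kernel Herding:} Our selection rule is a batched form of kernel herding \cite{chen}. The recursion that analyzes it is the standard one for the Frank--Wolfe method with step $1/t$; see \cite{bach}. Teymur et al.\ \cite{teymur} analyze non-private MMD minimization with mini-batches and several points per step, allowing a point to be selected repeatedly.

\textit{Jointly Private Optimization:} Coordinating agents through private broadcasts is the billboard method of Hsu et al.\ \cite{hsu}. Agrawal and Devanur \cite{ad} solve convex programs in one pass over a random order, and Huang and Zhu \cite{hz} give a jointly private version for packing. Our random batches follow that idea. The saving in privacy from disjoint batches is parallel composition \cite{mcsherry}.

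\textit{Padding with Noise:} We pad requests with non-negative truncated Laplace noise, as is done for intermediate query results in \cite{bater}.

\section{Problem Setting}

Owner $i\in[K]$ holds a list $D_i$ of points of $\R^n$; repeated points count separately. Write $D=\bigcup_iD_i$. A summary is a subset of $D$ of size $p$, where $2\le p\le|D|$. The validation set $D_v$ has at least $m\ge1$ points, with $m$ public, and $N=|D|+|D_v|$. As in \cite{source}, the kernel is $k(x,y)=\exp(-\gamma\|x-y\|^2)$.

\medskip\noindent\textbf{Definition:} The quality of a summary $S$ is
\[
J(S)=\frac{2}{p|D_v|}\sum_{x\in S,\,y\in D_v}k(x,y)-\frac1{p^2}\sum_{x,x'\in S}k(x,x').
\]
This equals $-\mathrm{MMD}^2(S,D_v)$ plus a constant in $[0,1]$. We fix a summary $\opt$ that maximizes $J$.

\medskip\noindent\emph{Differential Privacy:} Two inputs are neighbors if they differ by adding, deleting or replacing one point. A random output is $(\epsilon,\delta)$-private if $\Prb(E)\le e^\epsilon\,\Prb'(E)+\delta$ for every event $E$, whenever $\Prb,\Prb'$ are its laws on neighboring inputs. We take $0<\delta<1/e$ and $0<\epsilon\le3$. This is the range treated in \cite{source}, whose privacy proof ends with the parameter $2\epsilon/3+\epsilon^2/9$.

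\medskip\noindent\emph{Parsimonious Curator Privacy Model:} A trusted curator holds $D_v$ and receives numerical bids and data points from the owners. The messages it sends to owner $i$, taken together, must be private with respect to $D_v$ and $\bigcup_{j\ne i}D_j$. The owners do not see the summary. A protocol is $\rho$-parsimonious if the curator accesses at most $\rho(p+|D_v|)$ points.

\medskip\noindent\emph{Main Problem:} Theorem~2 of \cite{source} fixes constants $a\in(0,1)$ and $\delta$. Along with a condition on the seed set, it assumes
\begin{equation}\label{eq:params}
d\ge\frac{16\ln(2N)\ln^2p}{a^2},\qquad m\ge\frac{704\sqrt2\,d^{5/2}\ln d\,\ln^2p}{\epsilon},
\end{equation}
where $d$ is the number of random frequencies. It asserts $(\epsilon,\delta)$-privacy, access to $O(pK^{1/3}\ln(1/\delta)/\epsilon)$ points of $D$, and
\begin{equation}\label{eq:target}
\E J(D_s)\ge\Big(1-\frac1e\Big)J(\opt)-\Delta_0,\qquad
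\Delta_0=O\Big(\frac{\ln p\,\sqrt{\ln d}}{\sqrt d}\Big)+a+\frac1{\epsilon\ln p},
\end{equation}
for the output $D_s$. (The errors in \cite{source} are expected errors. The further clause $\Delta_0<1$ there is a restriction on the parameters, which we do not need.) The argument for \eqref{eq:target} uses submodularity, obtained in Theorem~1 of \cite{source} from \emph{diagonal dominance}:
\begin{equation}\label{eq:dd}
k(x,y)\le\kappa:=\frac1{N^3+3N^2+N}\quad\text{for any two of the $N$ points.}
\end{equation}

\noindent\textbf{Our Approach:} In feature space the task is to make the mean of the summary close to the mean of $D_v$. Herding does this by repeatedly adding points that align with the difference between the two means.

\emph{Challenges:} If all points compete in all rounds, one point can influence every message. Moreover, a point can be selected only once, so early rounds may exhaust the points of $\opt$ with which later rounds must be compared.

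\emph{Our Solution:} Each point competes in one uniformly random round. Given the earlier broadcasts, it then affects only that round. Each round also receives its own random sample of $\opt$.

\section{The Protocol}

Set
\[
T=\lfloor p^{1/3}\rfloor,\qquad\beta=\frac pT,\qquad\epsilon_0=\frac\epsilon4,\qquad\delta_0=\frac\delta4,\qquad\lambda=\frac{\sqrt{2\ln(2/\delta_0)}}{\epsilon_0}.
\]

\noindent\textbf{The Hash Function $\h(\cdot)$:} The curator publishes independent $\omega_1,\dots,\omega_d\sim\mathcal N(0,2\gamma I_n)$. Following \cite{rr}, let
\[
\h(x)=d^{-1/2}\big(\cos\ip{\omega_j}{x},\ \sin\ip{\omega_j}{x}\big)_{j\le d}\in\R^{2d}.
\]
Then $\|\h(x)\|=1$, and $\ip{\h(x)}{\h(y)}$ is the average of the $d$ independent variables $\cos\ip{\omega_j}{x-y}$, each with mean $k(x,y)$. Let $\mu$ be the mean of $\h$ over $D_v$, and put $H(S)=\beta^{-1}\sum_{x\in S}\h(x)$.

\medskip\noindent\textbf{The Procedure \textsc{Collect}:} Suppose each point of $B\subseteq D$ has a bid, known to its owner, from a public set of $L$ values. Order $B$ by decreasing bid, then by owner index, then by position in the owner's list. The points of owner $i$ with bid $j$ form a consecutive, possibly empty, \emph{block} $(i,j)$. Let $A_{ij}$ count the points ahead of it: those with a larger bid, and those with bid $j$ and a smaller owner index. \textsc{Collect} obtains the first $b$ points of $B$. It uses noise with law
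\begin{equation}\label{eq:noise}
\Prb(Z=z)\propto e^{-\epsilon_0|z-R_L|/L}\quad(z=0,1,\dots,2R_L),\qquad
R_L=\Big\lceil\frac L{\epsilon_0}\ln\frac L{\delta_0}\Big\rceil .
\end{equation}

\noindent\textbf{Description of the Protocol:} Algorithm~\ref{alg} first collects a reserve $W$, used only to bring the output up to size $p$. Reserve points still take part in the $T$ rounds. Bids in those rounds lie in the set $G$ of midpoints of the $T$ equal subintervals of $[-2,2]$. All random draws are independent, and an empty average is $0$.

\begin{algorithm}[ht]
\caption{Summarization by random batching.}\label{alg}
\begin{algorithmic}[1]
\State $W\gets\textsc{Collect}(D,p)$, with all bids equal ($L=1$).
\State The \emph{owners} assign each point to a uniformly random batch among $B_1,\dots,B_T$.
\State The \emph{curator} broadcasts $\hat\mu=\mu+z_0$, where $z_0\sim\mathcal N(0,(2\lambda/m)^2I)$.
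\For{$t=1,\dots,T$}
\State The \emph{owners} compute $f_t=\hat\mu-\frac1{t-1}\sum_{r<t}\hat y_r$.
\State The bid $s_t(x)$ of $x\in B_t$ is the element of $G$ nearest to $\ip{f_t}{\h(x)}$ (the larger in a tie).
\State $S_t\gets\textsc{Collect}(B_t,\lfloor\beta\rfloor)$, with $L=T$. Put $y_t=H(S_t)$.
\State The \emph{curator} broadcasts $\hat y_t=y_t+z_t$, where $z_t\sim\mathcal N(0,(2\lambda/\beta)^2I)$.
\EndFor
\State \Return $D_s=S_1\cup\dots\cup S_T$, completed to size $p$ with further points of $W$.
\Statex\hrulefill
\Procedure{Collect}{$B,b$}
\State Each \emph{owner} reports the sizes of its $L$ blocks.
\State For every $(i,j)$, the \emph{curator} draws $Z_{ij}$ from \eqref{eq:noise} and sends $q_{ij}=b-A_{ij}+Z_{ij}$ to owner $i$.
\State \emph{Owner} $i$ sends each point of block $(i,j)$ whose position in the block is at most $q_{ij}$.
\State \Return the first $\min(b,|B|)$ points of $B$.
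\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $K,d,m\ge1$ and $p\ge2$, Algorithm~\ref{alg} has the following properties.

\smallskip\noindent\textbf{(Differential Privacy)} The messages to any owner $i$, over the whole protocol, are $(\epsilon,\delta)$-private with respect to $\bigcup_{j\ne i}D_j$ and with respect to $D_v$.

\smallskip\noindent\textbf{(Approximation Guarantee)} On every input, $\E J(D_s)\ge J(\opt)-\Delta$, where
\begin{equation}\label{eq:delta}
\Delta=O\bigg(\frac{\ln p}{p^{1/3}}+\Big(\frac1{p^{2/3}}+\frac1m\Big)\frac{\sqrt{\ln(2N)\ln(1/\delta)}}{\epsilon}+\sqrt{\frac{\ln(2N)}d}\bigg)
\end{equation}
with an absolute implied constant. The bound \eqref{eq:target} holds in each of the following cases:
\begin{enumerate}
\item[(i)] Condition \eqref{eq:dd} holds. Then the bound holds on every run, with $1/(\epsilon\ln p)$ in place of $\Delta_0$.
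\item[(ii)] Condition \eqref{eq:params} holds, $J(\opt)\ge0$, and $p\ge\max\{C,\ \ln(2N)\ln(1/\delta)\}$ for an absolute constant $C$.
\end{enumerate}

\noindent\textbf{(Parsimoniousness Guarantee)} On every run the curator accesses at most
\[
2p+O\big(p^{2/3}\ln(p/\delta)/\epsilon\big)=O\big(p\ln(1/\delta)/\epsilon\big)
\]
points of $D$. In particular, the protocol is $O(K^{1/3}\ln(1/\delta)/\epsilon)$-parsimonious.
\end{theorem}

Appendices~\ref{app:lemmas} and~\ref{app:proof} contain the whole proof.

\medskip\noindent\textbf{Differences between \textsc{Collect} and \textsc{PrivAuction}:} The auction of \cite{source} always asks the highest bidder for a point. An owner who is not asked therefore knows that it was outbid. \textsc{Collect} also always obtains the winners, but a message can rule out a neighboring input only when the noise takes an extreme value, and $R_L$ makes this rare. Owners send no more numbers than before: $T^2+1\le p$ counts each, in place of $p$ real bids.

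\section{Discussion}

Using each point in a single round removes the accumulation of privacy loss and makes submodularity unnecessary. Under diagonal dominance, the proof of case~(i) shows that \emph{every} summary satisfies \eqref{eq:target}. The bound \eqref{eq:delta} is the one that explains why selection helps. We have not optimized its exponents or evaluated the protocol experimentally.

\appendix

\section{Privacy and Approximation Guarantees for One Round}\label{app:lemmas}

We use three textbook facts.
\begin{itemize}
\item \emph{Gaussian mechanism} \cite[Theorem~A.1]{dr}. Let $\epsilon_0<1$. If a vector changes by at most $s$ in Euclidean norm between neighbors, then releasing it with added $\mathcal N(0,(\lambda s)^2I)$ noise is $(\epsilon_0,\delta_0)$-private.
\item \emph{Basic composition} \cite{dr}. If the $r$-th release is $(\epsilon_r,\delta_r)$-private for every value of the earlier releases, then the sequence is $(\sum\epsilon_r,\sum\delta_r)$-private, and so is any post-processing of it.
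\item \emph{Maximal inequality} \cite[Chapter~2]{blm}. If $\E e^{uX_j}\le e^{u^2v/2}$ for all real $u$ and $j\le M$, then $\E\max_j|X_j|\le\sqrt{2v\ln(2M)}$. The hypothesis holds for centered Gaussians of variance at most $v$. It holds with $v=1/d$ for a centered average of $d$ independent $[-1,1]$-valued variables.
\end{itemize}

\noindent\textbf{Guarantees for \textsc{Collect}:}

\begin{lemma}\label{lem:collect}
Fix the rule that assigns bids to points. In $\textsc{Collect}(B,b)$ the curator receives the first $\min(b,|B|)$ points, and at most $b+2R_L$ points in all. The messages to owner $i$ are $(\epsilon_0,\delta_0)$-private with respect to the other owners' points.
\end{lemma}

\begin{proof}
The point at position $r$ of block $(i,j)$ has rank $A_{ij}+r$ in $B$. It is therefore sent exactly when its rank is at most $b+Z_{ij}$. As $0\le Z_{ij}\le2R_L$, the first assertion follows.

Between neighbors, $A_{ij}$ changes by at most $1$, so the law of $q_{ij}$ shifts by at most $1$. On the common support this changes probabilities by a factor of at most $e^{\epsilon_0/L}$. Each law has at most one value outside the common support, and its mass is at most $e^{-\epsilon_0R_L/L}\le\delta_0/L$. Hence each $q_{ij}$ is $(\epsilon_0/L,\delta_0/L)$-private, and owner $i$ receives $L$ of them.
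\end{proof}

\noindent\textbf{Guarantees for the Selected Points:} Let $\mu^*$ be the mean of $\h$ over $\opt$, and let
\[
g_t=\mu-\frac1{t-1}\sum_{r<t}y_r
\]
be $f_t$ without its noise. Since $\|\mu\|\le1$ and $\|y_r\|\le1$, we have $\|g_t\|\le2$. The next lemma says that each round nearly fills its quota, and does nearly as well as $\opt$ in the direction $g_t$.

\begin{lemma}\label{lem:round}
Condition on $\h$, and let $\xi=2\lambda(1/m+1/\beta)\sqrt{2\ln(2N)}$. For every $t\le T$,
\[
\E(\beta-|S_t|)\le2\sqrt\beta,\qquad
\E\ip{g_t}{\mu^*-y_t}\le\alpha:=\frac6{\sqrt\beta}+\frac4T+2\xi .
\]
\end{lemma}

\begin{proof}
Let $U=\opt\cap B_t$. Each of the $p$ points of $\opt$ lies in $U$ independently with probability $1/T$. Thus $\E|U|=\beta$ and $\E H(U)=\mu^*$, and adding variances gives
\[
\E(|U|-\beta)^2\le\beta,\qquad\E\|H(U)-\mu^*\|^2\le1/\beta .
\]
Put $\nu=\big||U|-\beta\big|+1$, so that $\E\nu\le2\sqrt\beta$. The size $|S_t|=\min(\lfloor\beta\rfloor,|B_t|)$ lies between $|U|$ and $\lfloor\beta\rfloor$, so it is within $\nu$ of both $\beta$ and $|U|$. This proves the first bound. It also lets us add or delete at most $\nu$ points of $U$ to get $U'\subseteq B_t$ with $|U'|=|S_t|$. Then
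\begin{equation}\label{eq:sample}
\E\ip{g_t}{\mu^*-H(U')}\le2\,\E\big(\|\mu^*-H(U)\|+\nu/\beta\big)\le6/\sqrt\beta .
\end{equation}

Next let $\zeta=\max_{x\in D}|\ip{f_t-g_t}{\h(x)}|$. Since $f_t-g_t=z_0-\frac1{t-1}\sum_{1\le r<t}z_r$, each of these inner products is a centered Gaussian with standard deviation at most $2\lambda(1/m+1/\beta)$. Hence $\E\zeta\le\xi$. Because $\ip{g_t}{\h(x)}\in[-2,2]$, each bid satisfies $|s_t(x)-\ip{g_t}{\h(x)}|\le\zeta+2/T$. Now $S_t$ has the largest total bid among subsets of $B_t$ of its size, and that size is at most $\beta$. Therefore
\[
\ip{g_t}{H(U')-y_t}\le2(\zeta+2/T).
\]
Take expectations and add \eqref{eq:sample}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The sets $S_t$ are disjoint with total size at most $p$, and $|W|=p$. So the output is well defined.

\medskip\noindent\textbf{Differential Privacy:} The messages depend on $D_v$ only through $\hat\mu$, and $\mu$ changes by at most $2/m$ between neighbors. The Gaussian mechanism gives privacy for $D_v$.

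Now let two inputs differ in one point of an owner other than $i$. Fix $\h$ and the batch assignments, using the same assignments in both inputs. Only one batch, say $B_t$, differs. Given the earlier messages, the messages of a round depend only on its own batch and on fresh noise. Thus $\hat\mu$ and all rounds other than $t$ are $(0,0)$-private. Three releases remain: the requests to owner $i$ for the reserve, the requests to owner $i$ in round $t$, and $\hat y_t$. The first two are $(\epsilon_0,\delta_0)$-private by Lemma~\ref{lem:collect}. For the third, note that $S_t$ is determined by $B_t$ and $f_t$, whatever the request noise. Its two versions differ by at most one insertion and one deletion, so $y_t$ changes by at most $2/\beta$, and $\hat y_t$ is $(\epsilon_0,\delta_0)$-private. Composition gives $(3\epsilon_0,3\delta_0)$-privacy, which is preserved on averaging over $\h$ and the assignments.

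\medskip\noindent\textbf{Parsimoniousness:} By Lemma~\ref{lem:collect}, the number of points received is at most
\[
p+2R_1+T(\beta+2R_T)=2p+O\big(T^2\ln(T/\delta)/\epsilon\big),\qquad T\le p^{1/3}.
\]

\noindent\textbf{Approximation:} Condition on $\h$, and put $\Phi_t=\E\|g_{t+1}\|^2$ and $\Phi^*=\|\mu-\mu^*\|^2$. Square the identity $tg_{t+1}=(t-1)g_t+(\mu-y_t)$ to get
\[
t^2\|g_{t+1}\|^2\le(t-1)^2\|g_t\|^2+2(t-1)\big(\ip{g_t}{\mu-\mu^*}+\ip{g_t}{\mu^*-y_t}\big)+4 .
\]
Apply $2\ip{g_t}{\mu-\mu^*}\le\|g_t\|^2+\Phi^*$ and Lemma~\ref{lem:round}, and divide by $t$:
\[
t\Phi_t\le(t-1)\Phi_{t-1}+\Phi^*+2\alpha+4/t .
\]
Summing over $t\le T$ gives $\Phi_T\le\Phi^*+2\alpha+4(1+\ln T)/T$.

Let $\mu_s$ be the mean of $\h$ over $D_s$. The vectors $\mu-\mu_s$ and $g_{T+1}$ have norm at most $2$ and differ only through the points added from the reserve. Their distance is at most $p^{-1}\sum_t(\beta-|S_t|)$, which has mean at most $2/\sqrt\beta$ by Lemma~\ref{lem:round}. Hence $\E\|\mu-\mu_s\|^2\le\Phi_T+8/\sqrt\beta$.

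Finally, let $\eta$ be the maximum of $|\ip{\h(x)}{\h(y)}-k(x,y)|$ over the $N^2$ pairs of points. The maximal inequality gives $\E\eta\le2\sqrt{\ln(2N)/d}$. By the definition of $J$, a summary whose mean hash is $u$ has quality within $3\eta$ of $2\ip\mu u-\|u\|^2=\|\mu\|^2-\|\mu-u\|^2$. Apply this to $\opt$ and $D_s$, and average over $\h$:
\[
J(\opt)-\E J(D_s)\le\frac{12+4\ln T}T+\frac{20}{\sqrt\beta}+4\xi+12\sqrt{\frac{\ln(2N)}d}.
\]
Since $T\ge p^{1/3}/2$ and $\beta\ge p^{2/3}$, this proves \eqref{eq:delta}.

\emph{Case (i).} Under \eqref{eq:dd}, every summary satisfies $-1/p-\kappa\le J(S)\le-1/p+2\kappa$. Also $\kappa\le1/(19p)$, because $N\ge p+1\ge3$. Using $p\ge e\ln p$ and $\epsilon\le3$,
\[
\Big(1-\frac1e\Big)J(\opt)-J(D_s)\le\frac1{ep}+3\kappa\le\frac{0.6}p\le\frac1{\epsilon\ln p}.
\]

\emph{Case (ii).} As $J(\opt)\ge0$, it suffices to bound \eqref{eq:delta} by $\Delta_0$. The two terms that involve $p$ sum to $O(p^{-1/6}/\epsilon)$, which is at most $1/(\epsilon\ln p)$ when $C$ is large. By \eqref{eq:params}, the last term is $O(a/\ln p)$, which is at most $a$ when $C$ is large. Condition \eqref{eq:params} also gives $\ln(2N)\le d$ and $\epsilon m\ge d^{5/2}$. So the term with $1/m$ is $O(d^{-2})$ for the fixed constant $\delta$, and the first term of $\Delta_0$ absorbs it. \qed

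\section{Why the Original Statement Must Be Amended}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Privacy of \textsc{PrivAuction}:} Algorithm~3 of \cite{source} asks the owner with the $r$-th highest bid for a point with probability $e^{-\epsilon_{auc}(r-1)}$, where $\epsilon_{auc}=\epsilon K^{-1/3}/(3\sqrt2\ln(1/\delta))$. It also asks for any point that has been offered $K^{2/3}$ times.

\begin{proposition}
Fix $\epsilon$, $p\ge2$ and $K=2$. For all sufficiently small $\delta$, that algorithm is not $(\epsilon,\delta)$-private, even on inputs satisfying \eqref{eq:params} and \eqref{eq:dd}.
\end{proposition}

\begin{proof}
Take $d$ large, validation and seed sets of the required sizes, and a set $X$ of $p+1$ further points, all far apart. In the first epoch, a point is scored by the inner product of its hash with a random vector that does not depend on the owners' data. Ties in $X$ have probability zero. Indeed, the last Laplace variable drawn moves exactly one coordinate of that vector, strictly monotonically, and the hashes of distinct points almost surely differ in every coordinate. So some fixed $x\in X$ has the strictly highest score with probability at least $1/(p+1)$.

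Let $D_1=X\setminus\{x\}$, and consider the event that owner 1 is not asked for a point in the first epoch. If $D_2=\emptyset$, its probability is $0$. If $D_2=\{x\}$, its probability is at least $(1-e^{-\epsilon_{auc}})/(p+1)$. This is of order $1/\ln(1/\delta)$, and so exceeds $\delta$ when $\delta$ is small.
\end{proof}

\noindent\textbf{The Hypotheses for \eqref{eq:target}:} If all points of $D$ coincide and lie far from $D_v$, every summary has the same quality, arbitrarily close to $-1$. Then \eqref{eq:target} fails for every protocol whenever $\Delta_0<1/e$. Assuming $J(\opt)\ge0$ is not enough either, as a packing argument in the style of \cite{ht} shows.

\begin{proposition}\label{prop:lower}
Fix $\epsilon$, an even $p$, and $K=2$. Let $\delta$ be sufficiently small, $\ell$ sufficiently large, and $m$ arbitrary. Suppose an $(\epsilon,\delta)$-private protocol accesses at most $e^{\ell/64}$ points in expectation on inputs with $|D|\le p2^\ell$ and $|D_v|=m$. Then on some such input, $J(\opt)\ge0$ and $\E J(D_s)\le-10^{-4}$.
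\end{proposition}

Choose $a$ small and $p$ large, then $\delta$ small, and let $\ell\to\infty$. Condition \eqref{eq:params} can be met with $d=\Theta(\ell)$ and $m$ polynomial in $\ell$. The permitted access is then polynomial in $\ell$, and eventually $\Delta_0<10^{-4}$. So the proposition contradicts \eqref{eq:target}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Q=\{\pm\ell^{-1/2}\}^\ell$, and let $w,w'$ be the two remaining coordinate vectors of $\R^{\ell+2}$. Put $\theta=1/100$ and $r=\sqrt{\theta/(2\gamma)}$. For $u\in Q$, define an input as follows. Owner 1 holds $p/2$ copies of $r(u+w)$. Owner 2 holds $p/2$ copies of $r(v-w)$ for each $v\in Q$. The set $D_v$ consists of $m$ copies of a multiple of $w'$. All points of $D$ have the same norm, so
\[
J(S)=c-\frac{e^{-2\theta}}{p^2}\sum_{rx,\,rx'\in S}e^{\theta\ip x{x'}},
\]
where the choice of the multiple gives any $c\in(0,2e^{-\theta}]$. Take $c=e^{-2\theta}\cosh2\theta$. The summary with $p/2$ copies of each of $\pm r(u+w)$ then has quality $0$.

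Let $E_u$ be the event that owner 2 sends a point $r(v-w)$ with $\ip uv<-1/4$. Outside $E_u$, every $rx\in D_s$ satisfies $\ip x{2u-w}\ge1/2$, so the mean of these $x$ has squared norm at least $1/20$. Jensen's inequality gives
\[
J(D_s)\le e^{-2\theta}\big(\cosh2\theta-e^{\theta/20}\big)\le-2\cdot10^{-4}.
\]

Fix $u_0\in Q$. The inputs for $u$ and $u_0$ differ by at most $p$ insertions and deletions in $D_1$, and the points sent by owner 2 are a post-processing of the messages it receives. Hence $\Prb_u(E_u)\le e^{\epsilon p}(\Prb_{u_0}(E_u)+p\delta)$. For fixed $v$ and uniform $u$, Hoeffding's inequality gives $\Prb(\ip uv<-1/4)\le e^{-\ell/32}$. A union bound over the points sent shows that the average of $\Prb_{u_0}(E_u)$ over $u$ is at most $e^{-\ell/64}$. Thus some $u$ has $\Prb_u(E_u)\le e^{\epsilon p}(e^{-\ell/64}+p\delta)\le10^{-5}$. Since $J\le1$ always, $\E J(D_s)\le-10^{-4}$ on that input.
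\end{proof}

\end{document}
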